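\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\q}{\mathrm{q}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\RB}{R_{\mathrm{Bayes}}}

\title{A Short Proof of the Representer Theorem for\\ Minimax Risk Classifiers with 0-1 Loss}
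\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax risk classifiers (MRCs) have the smallest worst-case error probability over the distributions that satisfy finitely many expectation constraints. The main theorem of Mazuelas, Romero, and Gr\"unwald obtains these rules and their risk from a finite-dimensional convex problem. Its proof for general instance sets relies on Fenchel duality in a Banach space of measures. This paper proves the theorem in full by separating two explicit convex sets in Euclidean space. The argument takes about a page and uses no duality theorem, minimax theorem, conjugate function, or optimization over rules. It also yields finitely supported distributions that are nearly least favorable. We further show that the accompanying universal consistency theorem is false as published, and we prove it for continuous features on compact sets.
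\end{abstract}

\section{Introduction}

In supervised classification the distribution of instances and labels is unknown, but the expectations of finitely many features can be estimated from training samples. The minimax approach chooses a rule whose largest expected loss, over the distributions that agree with these estimates, is as small as possible \citep{GruDaw}. For the 0-1 loss, it was developed by \citet{Asi}, \citet{FarTse}, and \citet{Fat} with the marginal of the instances held fixed. Minimax risk classifiers (MRCs) leave that marginal free. Their learning algorithms and performance guarantees rest on a representer theorem, Theorem~2 of \citet{MRG}, which reduces the minimax problem to a convex problem with one variable per feature.

Existing proofs of this theorem dualize an optimization over distributions. For finite instance sets, \citet{MZP} and \citet{MSP} combine a minimax theorem with Lagrange duality, which requires the conjugate of a generalized entropy. For Borel instance sets, \citet{MRG} fix a rule and apply Fenchel duality in the space of signed measures. They compute an adjoint and two conjugates, verify an interior-point condition in three cases, and then optimize over rules. The duality step can also be approached through general theorems on moment problems \citep{Isi,Sha,Kuh}. That route moves the work into the quoted theorem, and still leaves its hypotheses to be checked and the rules to be eliminated.

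This paper avoids those steps by reading the objective of the convex problem as a list of distributions on which every rule must err. The contributions are the following.
\begin{itemize}
\item We prove the representer theorem with one separation in $\R^{m+1}$, where $m$ is the number of features (Section~\ref{sec-main}). Appendices~\ref{app-lemma} and~\ref{app-main} contain the entire argument, including a proof of the separation lemma. The same argument shows that the underlying game has a value, and it needs no topology on the instances.
\item We give a counterexample to both conclusions of the universal consistency result, Theorem~8 of \citet{MRG}, and a short proof of both for continuous features on a compact set (Section~\ref{sec-cons}).
\end{itemize}

Several ingredients come from earlier work. Separating in a space of moments and then ruling out a vertical hyperplane is the classical method for moment problems \citep{Isi} and for Lagrange multipliers. Uniform distributions on subsets of labels underlie the formulas of \citet{FarTse} and \citet{Fat}; see also Lemma~34 of \citet{Gar}. \citet{FriGup} bound the worst-case Bayes error from below by making the classes share an atom. The closest work is Theorem~1 of \citet{Bon}, which for finitely many instances dualizes the convex problem into a linear program over the set called $\set{K}$ below. That program is used there for computation, and its relation to the minimax risk is taken from the representer theorem. We observe that the points of $\set{K}$ bound the loss of all rules at once, so that separating $\set{K}$ proves the theorem itself, for arbitrary instance sets.

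\emph{Notation:} vectors are bold, $v^{(i)}$ is the $i$-th entry of $\V{v}$, and $\|\V{v}\|$ is its Euclidean norm; $|\V{v}|$ and $\preceq$ are taken entrywise; $a_+=\max(a,0)$; $\E_\p$ is expectation under $\p$; $\mathbb{I}\{\cdot\}$ is an indicator; and $\set{C}$ always stands for a nonempty set of labels.

\section{Minimax risk classifiers}

We begin with the setting and the regularity conditions, and then state the representer theorem and describe its proof.

\subsection{Problem formulation}

Instances belong to a measurable space $\X$, such as a Borel subset of $\R^d$, and labels to a finite set $\Y$. A classification rule $\h$ assigns label $y$ to instance $x$ with probability $\h(y|x)$, measurable in $x$. Its expected 0-1 loss under a distribution $\p$ on $\X\times\Y$ is $\ell(\h,\p)=1-\E_\p\{\h(y|x)\}$. A bounded measurable feature mapping $\Phi:\X\times\Y\to\R^m$ and vectors $\btau,\blam\in\R^m$ define the uncertainty set
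\begin{equation}\label{eq-U}
\Us=\{\p:\ |\E_\p\{\Phi\}-\btau|\preceq\blam\}.
\end{equation}
We call $\Us$ \emph{regular} if it contains a distribution $\p_0$ and at least one of the following holds.
\begin{itemize}
\item[A1] $\Phi$ takes finitely many values.
\item[A2] $|\E_{\p_0}\{\Phi^{(i)}\}-\tau^{(i)}|<\lambda^{(i)}$ for every $i$.
\item[A3] No affine hyperplane of $\R^m$ contains $\Phi(x,y)$ with $\p_0$-probability one.
\end{itemize}
Every uncertainty set allowed by \citet{MRG} is regular. Their condition R1, that $\X$ is finite and $\Us$ nonempty, implies A1. Their condition R2 has two alternatives. With R2.1 it is exactly A2. With R2.2 it requires that the support of $\Phi$ under some $\p_0\in\Us$ lie in no proper affine subspace, which implies A3 because hyperplanes are closed.

\subsection{MRCs with 0-1 loss}\label{sec-main}

\begin{definition}
The minimax risk of $\Us$ is $\overline{R}(\Us)=\inf_\h\sup_{\p\in\Us}\ell(\h,\p)$, where $\h$ ranges over all rules. A rule that attains the infimum is a 0-1 MRC for $\Us$.
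\end{definition}

MRCs are learned by minimizing, over $\bmu\in\R^m$, the convex function
\begin{equation}\label{eq-F}
F(\bmu)=1-\btau\T\bmu+\varphi(\bmu)+\blam\T|\bmu|,\qquad
\varphi(\bmu)=\sup_{x\in\X,\,\set{C}\subseteq\Y}\frac{\sum_{y\in\set{C}}\Phi(x,y)\T\bmu-1}{|\set{C}|}.
\end{equation}
We say that a rule $\h$ is \emph{compatible} with $\bmu$ if
\begin{equation}\label{eq-comp}
\h(y|x)\geq\Phi(x,y)\T\bmu-\varphi(\bmu)\quad\text{for all }x\in\X,\ y\in\Y.
\end{equation}
Part (i) below contains Theorem~2 of \citet{MRG}, and part (ii) comes out of the same proof.

\begin{theorem}\label{th-main}
Let $\Us$ be a regular uncertainty set.
\begin{itemize}
\item[(i)] If $\bmu^*$ minimizes $F$, then every rule compatible with $\bmu^*$ is a 0-1 MRC for $\Us$, and $\overline{R}(\Us)=F(\bmu^*)$.
\item[(ii)] We have $\overline{R}(\Us)=\inf_{\bmu}F(\bmu)=\sup_{\p\in\Us}\inf_\h\ell(\h,\p)$, and the supremum can be restricted to finitely supported distributions.
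\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app-main}.
\end{proof}

The upper bound on the minimax risk follows by integrating \eqref{eq-comp}. For the lower bound, suppose that the instance is $x$ and the label is uniform on $\set{C}$. Then no rule is correct with probability above $1/|\set{C}|$. Record the feature expectation and the unavoidable error of this distribution as a point of $\R^{m+1}$, and take the convex hull
\begin{equation}\label{eq-K}
\set{K}=\operatorname{conv}\Big\{\Big(\frac{1}{|\set{C}|}\sum_{y\in\set{C}}\Phi(x,y),\ 1-\frac{1}{|\set{C}|}\Big):\ x\in\X,\ \set{C}\subseteq\Y\Big\}.
\end{equation}
The function $1+\varphi(\bmu)$ is the support function of $\set{K}$ in the direction $(\bmu,1)$. For each level $c$, either some mixture of these distributions belongs to $\Us$ and forces error at least $c$ on every rule, or a separating hyperplane supplies a vector $\bmu$ with $F(\bmu)\leq c$. Regularity serves only to exclude a vertical hyperplane, and one inequality does so for all three conditions.

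It is not enough to assume that $\Us$ is nonempty. Take $\X=[0,1]$, $\Y=\{1,2\}$, $\Phi(x,y)=x+\mathbb{I}\{x=0,y=2\}$, and $\tau=\lambda=0$. Then $\Us$ consists of the point mass at $(0,1)$, so $\overline{R}(\Us)=0$. However, $F(\mu)\geq x\mu+1/2$ for every $x\in(0,1]$, so $\min F=F(0)=1/2$.

\section{Performance guarantees}

We now turn to the error probability $R(\h)=\ell(\h,\p^*)$ under the true distribution $\p^*$, first for a fixed uncertainty set and then as the sample grows. The proof of Theorem~\ref{th-main} does not depend on this section.

\subsection{Finite-sample bounds}

The following two guarantees from Theorem~7 of \citet{MRG} require no further duality argument.

\begin{corollary}
Let $\Us$ be regular, let $\h$ be compatible with a minimizer $\bmu^*$ of $F$, and let $\btau_\infty=\E_{\p^*}\{\Phi\}$. Then
\[
R(\h)\leq\overline{R}(\Us)+(|\btau_\infty-\btau|-\blam)\T|\bmu^*|.
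\]
If $\p^*\in\Us$, then $R(\h)\leq\overline{R}(\Us)\leq1-\btau_\infty\T\bmu+\varphi(\bmu)+2\blam\T|\bmu|$ for every $\bmu$.
\end{corollary}
\begin{proof}
Integrating \eqref{eq-comp} gives $R(\h)\leq F(\bmu^*)+(\btau-\btau_\infty)\T\bmu^*-\blam\T|\bmu^*|$, and $F(\bmu^*)=\overline{R}(\Us)$. For the second claim, use $|\btau_\infty-\btau|\preceq\blam$ and $\overline{R}(\Us)\leq F(\bmu)$.
\end{proof}

\subsection{Universal consistency}\label{sec-cons}

Let $\X\subseteq\R^d$ be a Borel set, and let $k(x,x')=\E_v\{\psi_v(x)\psi_v(x')\}$ be the kernel of a jointly measurable random feature $\psi_v(x)$. Draw i.i.d.\ copies $v_1,v_2,\ldots$ of $v$, independently of the i.i.d.\ training samples, and set
\[
\Phi_n(x,y)=\V{e}_y\otimes[1,\psi_{v_1}(x),\ldots,\psi_{v_{D_n}}(x)]\T,
\]
where $\V{e}_y$ is the $y$-th standard basis vector. Components are indexed by a label and a position in the list of features, so they keep their meaning as $n$ grows.

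Let $\Us_n$ and $F_n$ be given by \eqref{eq-U} and \eqref{eq-F} for $\Phi_n$, its average $\btau_n$ over the first $n$ samples, and a vector $\blam_n\succeq\V{0}$. Let $\h_n$ be any rule compatible with a minimizer $\bmu_n$ of $F_n$; this includes the normalized rule that \citet{MRG} adopt as the MRC. When all entries of $\blam_n$ are positive, the empirical distribution satisfies A2 and a minimizer exists (see the end of Appendix~\ref{app-main}). Write $R_{\Phi_n}$ for the minimax risk of $\{\p:\E_\p\{\Phi_n\}=\E_{\p^*}\{\Phi_n\}\}$, and $\RB=\inf_\h R(\h)$. Consider the conditions
\begin{itemize}\itemsep0pt
\item[(1)] $k$ is characteristic, that is, $\p\mapsto\int k(x,\cdot)\,\mathrm{d}\p(x)$ is injective on distributions over $\X$;
\item[(2)] $|\psi_v(x)|\leq M$ for all $v$ and $x$, with $M\geq1$;
\item[(3)] $D_n$ is non-decreasing and unbounded;
\item[(4)] each component of $\blam_n$ decreases, not necessarily strictly, to $0$;
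\item[(5)] the smallest component $\underline{\lambda}_n$ of $\blam_n$ satisfies $\underline{\lambda}_n\sqrt{n/\log n}\to\infty$;
\item[(6)] $D_n$ grows at most polynomially.
\end{itemize}
Theorem~8 of \citet{MRG} asserts that, almost surely, $R_{\Phi_n}\to\RB$ under (1)--(4) and $R(\h_n)\to\RB$ under (1)--(6). We have written (5) in the form used by its proof. Neither assertion holds in this generality.

\begin{proposition}\label{prop-counter}
For $\X=\{1,2,3,\ldots\}$ and $\Y=\{1,2\}$, there are random features satisfying (1)--(2) and a distribution $\p^*$ with $\RB=0$ such that, for any $D_n$ and $\blam_n$ satisfying (3)--(6),
\[
R_{\Phi_n}\geq\tfrac14\ \text{ for all }n,\qquad\liminf_{n\to\infty}R(\h_n)\geq\tfrac14\ \text{ almost surely}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app-counter}.
\end{proof}

The published proof infers that if nested uncertainty sets have minimax risks bounded away from $\RB$, then their intersection contains a distribution other than $\p^*$. This inference needs compactness, and in our example the unfavorable distributions escape to infinity. A related obstruction prevents some characteristic kernels from metrizing weak convergence \citep{Sim}. The next result restores both conclusions under an additional hypothesis.

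\begin{theorem}\label{th-cons}
Let $\X$ be compact and let every $\psi_v$ be continuous. For every $\p^*$, almost surely, $R_{\Phi_n}\to\RB$ under (1)--(4), and $R(\h_n)\to\RB$ under (1)--(6).
\end{theorem}
\begin{proof}
See Appendix~\ref{app-cons}.
\end{proof}

The proof approximates a Bayes rule by continuous functions, as is usual for kernel methods \citep{Ste}, and uses the known link between characteristic kernels and density \citep{Sri}. Neither half of the added hypothesis suffices alone. The features in Proposition~\ref{prop-counter} are continuous, and the example can be moved by a bijection to a countably infinite compact set, at the cost of continuity.

\section{Conclusion}

The representer theorem for 0-1 MRCs follows from two elementary facts: no rule can guess a uniformly drawn label better than chance, and disjoint convex sets in Euclidean space can be separated. The resulting proof covers all the original regularity conditions and shows that mixtures of such uniform labelings are nearly least favorable. Universal consistency needs more than a characteristic kernel, and it holds for continuous features on compact sets.

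\appendix

\section{Separation lemma}\label{app-lemma}

The following is the usual separation theorem \citep[Section~11]{Roc}. We include its standard proof for completeness.

\begin{lemma}\label{lem-sep}
Let $\set{K},\set{L}\subset\R^N$ be nonempty, convex, and disjoint. There is $\V{w}\neq\V{0}$ such that $\V{w}\T\V{k}\leq\V{w}\T\V{l}$ for all $\V{k}\in\set{K}$ and $\V{l}\in\set{L}$. If $\set{K}$ is compact and $\set{L}$ is closed, all these inequalities can be made strict.
\end{lemma}
\begin{proof}
The convex set $\set{D}=\set{L}-\set{K}$ does not contain $\V{0}$. If $\set{E}\subseteq\set{D}$ is nonempty, closed, and convex, its point $\V{w}$ of least norm satisfies $\V{w}\T\V{d}\geq\|\V{w}\|^2>0$ for all $\V{d}\in\set{E}$. When $\set{K}$ is compact and $\set{L}$ is closed, take $\set{E}=\set{D}$. In general, taking for $\set{E}$ the convex hulls of finite subsets of $\set{D}$ shows that the compact sets $\{\V{w}:\|\V{w}\|=1,\ \V{w}\T\V{d}\geq0\}$, $\V{d}\in\set{D}$, have the finite intersection property. Hence they have a common point.
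\end{proof}

\section{Proof of Theorem~\ref{th-main}}\label{app-main}

\begin{proof}
Let $\set{B}=\{\V{t}:|\V{t}-\btau|\preceq\blam\}$ and $b(\bmu)=\min_{\V{t}\in\set{B}}\V{t}\T\bmu=\btau\T\bmu-\blam\T|\bmu|$, so that $F=1+\varphi-b$.

\emph{Upper bound.} Fix $\bmu$. By the definition of $\varphi$, the right side of \eqref{eq-comp} sums to at most $1$ over every set of labels. Its positive parts therefore sum to at most $1$, and spreading the remaining mass evenly over $\Y$ gives a compatible rule. For any compatible $\h$ and any $\p\in\Us$, integrating \eqref{eq-comp} gives
\begin{equation}\label{eq-upper}
\ell(\h,\p)\leq1+\varphi(\bmu)-\E_\p\{\Phi\}\T\bmu\leq F(\bmu).
\end{equation}
Thus $\overline{R}(\Us)\leq\inf F$.

\emph{Lower bound.} Under the uniform distribution on $\{x\}\times\set{C}$, every rule has loss $1-\sum_{y\in\set{C}}\h(y|x)/|\set{C}|\geq1-1/|\set{C}|$. Taking mixtures, each point $(\V{z},s)$ of the set $\set{K}$ in \eqref{eq-K} gives a finitely supported distribution $\q$ with
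\begin{equation}\label{eq-q}
\E_\q\{\Phi\}=\V{z}\qquad\text{and}\qquad\ell(\h,\q)\geq s\ \text{ for every rule }\h.
\end{equation}

Let $c<\inf F$. We claim that $\set{K}$ meets $\set{B}\times[c,\infty)$. Otherwise, Lemma~\ref{lem-sep} gives $(\bmu,a)\neq\V{0}$ such that $\V{z}\T\bmu+as\leq\V{t}\T\bmu+ar$ for all $(\V{z},s)\in\set{K}$, $\V{t}\in\set{B}$, and $r\geq c$. Letting $r\to\infty$ shows that $a\geq0$. Taking $r=c$ and the minimizing $\V{t}$ gives
\begin{equation}\label{eq-sep}
\V{z}\T\bmu+as\leq b(\bmu)+ac\quad\text{for all }(\V{z},s)\in\set{K}.
\end{equation}
Under A1 the set $\set{K}$ is a polytope, and we take these inequalities to be strict.

If $a>0$, rescale so that $a=1$. The supremum of the left side of \eqref{eq-sep} is then $1+\varphi(\bmu)$, so $F(\bmu)\leq c$, contrary to the choice of $c$.

If $a=0$, then $\bmu\neq\V{0}$. The points of $\set{K}$ with $\set{C}=\{y\}$, together with $\p_0\in\Us$, give
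\begin{equation}\label{eq-vertical}
\Phi(x,y)\T\bmu\leq b(\bmu)\leq\E_{\p_0}\{\Phi\}\T\bmu\quad\text{for all }x,y.
\end{equation}
Integrating against $\p_0$ shows that both inequalities are equalities $\p_0$-almost surely. Equality in the first contradicts strictness under A1, and it contradicts A3. Equality in the second contradicts A2, since a nonzero linear function has no minimum at an interior point of $\set{B}$. This proves the claim.

By \eqref{eq-q}, for each $c<\inf F$ there is thus a finitely supported $\q\in\Us$ with
\[
c\leq\inf_\h\ell(\h,\q)\leq\sup_{\p\in\Us}\inf_\h\ell(\h,\p)\leq\overline{R}(\Us)\leq\inf F.
\]
Letting $c$ increase to $\inf F$ proves (ii), and (i) follows from \eqref{eq-upper} with $\bmu=\bmu^*$.
\end{proof}

Part (i), like the original statement, takes a minimizer as given. One always exists for regular $\Us$. Under A1, $F$ is a nonnegative maximum of finitely many affine functions, so it attains its infimum. Under A2 or A3, we have just seen that \eqref{eq-vertical} fails for every $\bmu\neq\V{0}$. The continuous, positively homogeneous function $\sup_{x,y}\Phi(x,y)\T\bmu-b(\bmu)$ is therefore positive away from $\V{0}$. It bounds $F$ from below, so the continuous function $F$ tends to infinity with $\|\bmu\|$ and has a minimizer.

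\section{Proof of Proposition~\ref{prop-counter}}\label{app-counter}

We first record a consequence of conditions (2), (5), and (6), which is also used by \citet{MRG}. Conditionally on the features, Hoeffding's inequality and a union bound give $\mathbb{P}\{\p^*\notin\Us_n\}\leq2|\Y|(D_n+1)\exp(-n\underline{\lambda}_n^2/(2M^2))$, which is summable. By the Borel--Cantelli lemma,
\begin{equation}\label{eq-cover}
\text{almost surely, }\p^*\in\Us_n\text{ for all large }n.
\end{equation}

\begin{proof}
Let $v$ take the value $j\in\{2,3,\ldots\}$ with probability $2^{1-j}$. Set $\psi_j(x)=\mathbb{I}\{x=j\}$ for $j\geq3$, and
\[
\psi_2(1)=\tfrac12,\qquad\psi_2(2)=-\tfrac12,\qquad\psi_2(x)=(-1)^{x+1}\ \text{ for }x\geq3.
\]
The squared distance between the kernel embeddings of two distributions $\p,\q$ on $\X$ is $\sum_j2^{1-j}(\E_\p\{\psi_j\}-\E_\q\{\psi_j\})^2$. If it vanishes, $\p$ and $\q$ agree at every $j\geq3$. The total mass and the expectation of $\psi_2$ then show that they agree at $1$ and $2$. Hence conditions (1) and (2) hold. Let $\p^*$ be uniform on $\{(1,1),(2,2)\}$, so that $\RB=0$.

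Given $n$, choose an odd $x_+\geq3$ and an even $x_-\geq4$ outside $\{v_1,\ldots,v_{D_n}\}$. The sampled indicator features vanish at $1$, $2$, $x_+$, and $x_-$, so for both labels $y$
\begin{equation}\label{eq-mix}
\Phi_n(1,y)=\tfrac34\Phi_n(x_+,y)+\tfrac14\Phi_n(x_-,y),\qquad
\Phi_n(2,y)=\tfrac14\Phi_n(x_+,y)+\tfrac34\Phi_n(x_-,y).
\end{equation}
Put mass $3/8$ on each of $(x_+,1)$ and $(x_-,2)$, and mass $1/8$ on each of $(x_-,1)$ and $(x_+,2)$. By \eqref{eq-mix}, this distribution gives $\Phi_n$ the same expectation as $\p^*$ does. Its Bayes risk is $1/4$, so $R_{\Phi_n}\geq1/4$.

Almost surely, $\psi_2$ is eventually among the sampled features. From then on, the rule that assigns labels $1$ and $2$ with probabilities $(1+\psi_2(x))/2$ and $(1-\psi_2(x))/2$ equals $\Phi_n(x,y)\T\bmu$ for a vector $\bmu$ with four fixed nonzero entries. Since it is a rule, $\varphi(\bmu)\leq0$. Since it equals $3/4$ on the support of $\p^*$, we have $\btau_n\T\bmu=3/4$. Condition (4) now gives $F_n(\bmu_n)\leq F_n(\bmu)\leq1/4+o(1)$.

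Let $f(x,y)=\Phi_n(x,y)\T\bmu_n-\varphi(\bmu_n)$. By \eqref{eq-cover} and the second inequality in \eqref{eq-upper}, $\E_{\p^*}\{f\}\geq1-F_n(\bmu_n)\geq3/4-o(1)$ for large $n$. By \eqref{eq-mix},
\[
f(2,1)=3f(1,1)-2f(x_+,1),\qquad f(1,2)=3f(2,2)-2f(x_-,2).
\]
Since $f(x,y)\leq\h_n(y|x)\leq1$, we conclude that
\[
R(\h_n)=\frac{\h_n(1|2)+\h_n(2|1)}{2}\geq\frac{f(2,1)+f(1,2)}{2}\geq3\,\E_{\p^*}\{f\}-2\geq\frac14-o(1).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th-cons}}\label{app-cons}

\begin{proof}
We first show that the span of $1,\psi_{v_1},\psi_{v_2},\ldots$ is almost surely dense in the space $C(\X)$ of continuous functions with the uniform norm. This space is separable and $\psi_v$ is a random element of it. Hence, almost surely, the sequence $(\psi_{v_i})$ is dense in the support of the law of $\psi_v$. On this event, let $\sigma$ be a finite signed measure that annihilates the span. Then $\sigma$ annihilates that support, and Fubini's theorem gives
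\[
\iint k(x,x')\,\mathrm{d}\sigma(x)\,\mathrm{d}\sigma(x')=\E_v\Big\{\Big(\int\psi_v\,\mathrm{d}\sigma\Big)^2\Big\}=0.
\]
Since $\sigma(\X)=0$, the measure $\sigma$ is a multiple of a difference of two distributions, and condition (1) forces $\sigma=0$. Density follows from the Hahn--Banach and Riesz representation theorems.

Fix features with dense span and let $\varepsilon>0$. There is a rule $\mathrm{g}$, continuous in $x$, with $R(\mathrm{g})\leq\RB+\varepsilon$. To obtain it, shrink the decision regions of a deterministic Bayes rule to disjoint compact sets of total probability at least $1-\varepsilon$, and interpolate between them by Urysohn's lemma. By density and condition (3), there are $N$ and $\bmu$ such that $|\Phi_N(x,y)\T\bmu-\mathrm{g}(y|x)|\leq\varepsilon$ for all $x$ and $y$. Then $\varphi(\bmu)\leq\varepsilon$, and
\[
\rho:=1+\varphi(\bmu)-\E_{\p^*}\{\Phi_N\}\T\bmu\leq\RB+3\varepsilon.
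\]
For $n\geq N$, pad $\bmu$ with zeros. Inequality \eqref{eq-upper}, which does not use regularity, gives $\RB\leq R_{\Phi_n}\leq\rho$. This proves the first claim.

The nonzero entries of $\bmu$ are fixed and finite in number, so condition (4) and the strong law of large numbers give $F_n(\bmu)\to\rho$ almost surely. Under conditions (5) and (6), \eqref{eq-cover} and \eqref{eq-upper} give
\[
\RB\leq R(\h_n)\leq F_n(\bmu_n)\leq F_n(\bmu)
\]
for all large $n$. Letting $\varepsilon\to0$ along a sequence proves the second claim.
\end{proof}

\end{document}
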